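# SHARP LOWER BOUNDS FOR THE HIERARCHICAL TENSOR APPROXIMATION OF GENERAL SMOOTHNESS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Sobolev spaces of mixed smoothness, hierarchical tensors converge at a dimension-independent rate, but so do sparse grids. In this article, we ask whether another smoothness class can separate hierarchical tensors from linear methods in $L^2(\Omega^d)$. Suppose that all singular value decompositions along a binary dimension tree have truncation error at most $\varepsilon$ at rank $R$ on the unit ball of a Hilbert space. We show that a single linear space of hierarchical tensors of rank at most $12R$ then approximates the whole ball with error $12d\varepsilon$. For $q$-smooth quasi-normed spaces, $0<q\le2$, the error is of order $R^{1/q-1/2}\varepsilon$. For such spaces embedded in $H^p(\Omega^d)$, we determine the exact worst-case cost exponent of linear approximation that is compatible with a given rate in the rank. In particular, for normed spaces embedded in $H^p(\Omega^d)$, a dimension-independent rate above $1/2$ forces a dimension-independent linear rate, whereas the rate $1/2$ does not.

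2020 *Mathematics Subject Classification.* Primary 41A46; Secondary 41A63, 15A69.

*Key words and phrases.* Hierarchical tensor format, inverse theorem, Kolmogorov width, curse of dimension.

## 1. Introduction

The hierarchical tensor decomposition approximates a function on a product domain $\Omega^d$, $\Omega\subset\mathbb R^n$, in bases which are adapted to that function. Gajendran, Harbrecht and von Rickenbach [7] analyzed the required ranks for two smoothness classes. On the isotropic space $H^p(\Omega^d)$, the rate of convergence deteriorates with $d$, which is what we call the curse of dimension. On the mixed space $H^p_{\rm mix}(\Omega^d)$, the error at rank $R$ is of order $R^{-2p/n}$ up to logarithms, and the core tensors have $\mathcal O(dR^3)$ entries. Related estimates are found in [2, 10, 15].

On $H^p_{\rm mix}(\Omega^d)$, however, sparse grids already have a dimension-independent rate. Indeed, the rank bounds of [10], on which [7] relies, are derived from them. One would therefore like to replace mixed smoothness by a weaker norm, for which the ranks remain moderate although every linear method suffers from the curse of dimension. We determine how far such an improvement can go.

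Let $X\hookrightarrow L^2(\Omega^d)$ be $q$-smooth in the sense of Section 2.2. Hilbert spaces have $q=2$, every normed space has $q=1$, and $L^q$-based Sobolev spaces with $1\le q\le2$ have the exponent $q$. Assume that rank $R$ gives accuracy $\varepsilon$ on the unit ball of $X$. Theorem 4.4 provides a linear space $L$, all of whose elements have hierarchical ranks at most $12R$, with

$$\operatorname{dist}(f,L)\le C_d\,R^{1/q-1/2}\,\varepsilon\,\|f\|_X\qquad\text{for all }f\in X. \tag{1.1}$$

The constant $C_d$ is polynomial in $d$ and can be taken as $12d$ for Hilbert spaces. On a Hilbert space, adapting the bases to the function thus never improves the worst-case rate.

Assume in addition that $X\hookrightarrow H^p(\Omega^d)$, and that linear approximation of its unit ball with accuracy $\varepsilon$ needs a dimension of order at least $\varepsilon^{-\kappa}$, where $\kappa\ge 3n/(2p)$. We then deduce that an error bound $R^{-\gamma}$ is possible only if

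$$\gamma\le\frac1q-\frac12+\frac3\kappa. \tag{1.2}$$

On the balanced tree, equality occurs for every $q$ and every such $\kappa$ once $d$ is large enough. Theorems 5.2 and 5.3 give the exact relation for every $d$ and every binary tree.

Let us compare this with earlier work. The rank estimates in [2, 7, 10, 15] concern particular classes. Ali and Nouy [1] showed that the approximation classes of tensorized functions embed into no classical smoothness space. Our inverse theorem has a different conclusion, since the bases depend on the class. General lower bounds in the manner of DeVore, Howard and Micchelli [4] compare the $R^3$ parameters with Bernstein widths. For Hilbert spaces and continuous parameter selections, this explains the term $3/\kappa$, but it does not produce the space $L$. For $\ell^1$-type balls, it leads to $3/2$ where (1.2) has $1/2$. That the rate $1/2$ can coexist with large Kolmogorov widths is known from neural networks [3, 16], and our example at the threshold is of this kind.

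For $d=2$, estimate (1.1) is a quantitative relative of Flanders' theorem on linear spaces of low-rank matrices [6], and of the factorization of operators from Hilbert spaces into Schatten classes by Lust-Piquard and Xu [13] and by Pisier and Ricard [14]. Our subject is the multivariate case. Bivariate statements for the individual edges yield subspaces which are not nested and projections which do not commute. We overcome this by an error bound that involves pairs of edges (Lemma 4.1), and by showing that all these pairs are controlled if the subspaces stem from one reference function (Lemma 4.2).

Section 2 fixes the notation, and Section 3 defines the linear spaces. Section 4 contains the proof of (1.1). The cost bounds and the extremal examples follow in Section 5, and we conclude in Section 6. A determinant inequality is proved in Appendix A.

We write $C\lesssim D$ if $C$ is at most a constant times $D$, and $C\sim D$ if the converse holds too. Such constants do not depend on the function, the rank or the accuracy, but they may depend on $d$.

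## 2. Preliminaries

2.1. **Notation.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $d\ge2$. Functions are real-valued unless stated otherwise. Norms without subscript and distances refer to $L^2$.

We fix a tree with leaves $1,\dots,d$ whose other vertices, the inner ones, have degree three. It has $E=2d-3$ edges. The balanced tree of [7], with $d=2^m$, takes this form when the root is deleted and its two edges are merged.

An edge $e$ splits the leaves into two sets $a$ and $a^c$. We call them the *branches* of $e$ and write $e=e(a)$. A branch $a$ with $|a|\ge2$ is the disjoint union of its two children $a'$ and $a''$, which are again branches. The map $\{a,b\}\mapsto\{e(a),e(b)\}$ is a bijection from the unordered pairs of disjoint branches onto the unordered pairs of edges, repetition allowed.

For a vertex $v$, let $b(e,v)$ be the branch of $e$ on the side that does not contain $v$. We set

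$$\mathcal B(v):=\{b(e,v): e\text{ is incident to }v\}.$$

For an inner vertex, these are three branches which partition the leaves. For a leaf $i$, the only member is $\{i\}^c$. As $e$ runs through all edges, $b(e,v)$ runs through the members of $\mathcal B(v)$ and their descendants. Any two of these sets are disjoint or nested, and $b(e,v)\subsetneq b(e',v)$ means that $e'$ lies on the path from $v$ to $e$.

Finally, $H_a$ is the $L^2$-space in the variables $x_i$, $i\in a$. Operators on $H_a$ act on $L^2(\Omega^d)$ as the identity in the remaining variables. Operators which belong to disjoint branches commute.

2.2. **Smoothness classes.** Let $0<q\le2$ and $S\ge1$. We call a quasi-normed space $X$ *$q$-smooth* with constant $S$ if

$$\tfrac12\big(\|g+f\|_X^2+\|g-f\|_X^2\big)\le\|g\|_X^2+S\|f\|_X^q\quad\text{whenever }\|f\|_X,\|g\|_X\le1. \tag{2.1}$$

Throughout, we put

$$\delta:=\frac1q-\frac12 .$$

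Hilbert spaces satisfy (2.1) with $q=2$, $S=1$, and all normed spaces satisfy it with $q=1$, $S=3$. Every space which is isometric to a subspace of an $L^q$-space satisfies it with $S=2^{2/q}-1$. Indeed, by the reverse Minkowski inequality in $L^{q/2}$, the left-hand side is at most

$$\|(g^2+f^2)^{1/2}\|_{L^q}^2\le\big(\|g\|_{L^q}^q+\|f\|_{L^q}^q\big)^{2/q},$$

and convexity gives $(x+y)^{2/q}\le x^{2/q}+(2^{2/q}-1)y$ for $x,y\in[0,1]$.

For $X\hookrightarrow L^2(\Omega^d)$, the cost of linear approximation is the inverse of the Kolmogorov width,

$$N(X,\varepsilon):=\min\{\dim V: V\subset L^2(\Omega^d),\ \operatorname{dist}(f,V)\le\varepsilon\|f\|_X\text{ for all }f\in X\}.$$

2.3. **Sobolev spaces.** Let $p\in\mathbb N$. The singular values of the embedding $H^p(\Omega)\hookrightarrow L^2(\Omega)$ are of order $k^{-p/n}$, see [5, Chapter V]. Hence, there is an orthonormal basis $\{u_k\}$ of $L^2(\Omega)$ which is orthogonal in $H^p(\Omega)$ and satisfies $\|u_k\|_{H^p(\Omega)}\sim k^{p/n}$. For $f=\sum_{\boldsymbol k}c_{\boldsymbol k}u_{\boldsymbol k}$, where $u_{\boldsymbol k}=u_{k_1}\otimes\dots\otimes u_{k_d}$, we have

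$$\|f\|_{H^p(\Omega^d)}^2\sim\sum_{\boldsymbol k\in\mathbb N^d}\max_i k_i^{2p/n}\,c_{\boldsymbol k}^2. \tag{2.2}$$

Here we use that $H^p(\Omega^d)$ is the intersection of the $d$ spaces $L^2\otimes\dots\otimes H^p\otimes\dots\otimes L^2$. This follows by applying Stein's extension operator in each variable and taking Fourier transforms.

Let $\pi_M$ be the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_M\}$. Summing the squared errors in the $d$ variables gives

$$\|f-\pi_M^{\otimes d}f\|\le c\sqrt d\,M^{-p/n}\|f\|_{H^p(\Omega^d)}, \tag{2.3}$$

where $c$ depends only on $\Omega$ and $p$.

2.4. **Singular value decomposition.** For a branch $a$, let $f_a:H_{a^c}\to H_a$ be the integral operator with kernel $f$. Then $\|f_a\|_{\rm HS}=\|f\|$, and $f_{a^c}$ is the transpose of $f_a$. The rank and the singular values $s_\alpha(f_a)$ thus depend only on $e=e(a)$. The truncation error

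$$\tau_e(f,R):=\Big(\sum_{\alpha>R}s_\alpha(f_a)^2\Big)^{1/2}$$

is the distance from $f$ to the functions of $e$-rank at most $R$.

Consequently, every hierarchical tensor with ranks $R_e$ has distance at least $\max_e\tau_e(f,R_e)$ from $f$. The truncated hierarchical decomposition attains this value up to the factor $\sqrt{2d-3}$, see [9] and [7, Section 4]. We say that $X$ has the *rank rate* $\gamma>0$ if

$$\tau_e(f,R)\lesssim R^{-\gamma}\|f\|_X\quad\text{for all edges }e,\ R\in\mathbb N,\ f\in X. \tag{2.4}$$

2.5. **Projections.** For an orthogonal projection $P$, we write $P^\perp=I-P$. Repeated use of Pythagoras' theorem, as in [7, Lemma 4.2], gives for arbitrary orthogonal projections

$$\|(I-P_1\cdots P_j)f\|^2\le\sum_{k=1}^j\|P_k^\perp f\|^2. \tag{2.5}$$

## 3. Linear spaces of hierarchical tensors

Consider finite-dimensional spaces $U_a\subset H_a$, one for each branch and hence two for each edge. We call the family $U=(U_a)$ *nested* if $U_a\subset U_{a'}\otimes U_{a''}$ whenever $|a|\ge2$. For an inner vertex $v$ and a leaf $i$, we set

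$$L_v:=\bigotimes_{a\in\mathcal B(v)}U_a,\qquad L_i:=H_{\{i\}}\otimes U_{\{i\}^c}.$$

An element of $L_v$ is a hierarchical tensor whose core at $v$ is free, while all other cores are fixed. Summing over all vertices, leaves included, we define

$$L(U):=\sum_vL_v .$$

Tangent spaces of the manifold of hierarchical tensors are of this form, compare [17].

**Lemma 3.1.** *If $U$ is nested, then every element of $L(U)$ has $e(a)$-rank at most $\dim U_a+\dim U_{a^c}$.*

*Proof.* With $b=b(e,v)$, nestedness gives $L_v\subset U_b\otimes H_{b^c}$. Hence, $L(U)\subset U_a\otimes H_{a^c}+H_a\otimes U_{a^c}$. □

Any collection of orthogonal projections $P_a$ of finite rank on the spaces $H_a$ generates a nested family. Namely, put

$$\mathcal P_a:=\begin{cases}P_a,&|a|=1,\\ (\mathcal P_{a'}\otimes\mathcal P_{a''})P_a,&|a|\ge2,\end{cases}\qquad U_a:=\operatorname{ran}\mathcal P_a. \tag{3.1}$$

Then $\dim U_a\le\operatorname{rank}P_a$.

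## 4. Error analysis

The error bound of [7, Theorem 4.3] contains one complementary projection per term. Its counterpart for $L(U)$ contains two. The operator used in the proof resembles the tangent space projection of [12], but the projections $P_a$ need not be compatible with each other.

**Lemma 4.1.** *Let $U$ be given by (3.1). Then every $f\in L^2(\Omega^d)$ satisfies*

$$\operatorname{dist}(f,L(U))^2\le\sum_{\{a,b\}}\|P_a^\perp P_b^\perp f\|^2, \tag{4.1}$$

*where the sum runs over the unordered pairs of disjoint branches.*

*Proof.* Number the vertices $v_0,\dots,v_E$ such that each $v_j$, $j\ge1$, is joined to an earlier vertex by an edge $e_j$. Let $a_j$ be the branch of $e_j$ on the side of $v_j$. Since $v_0,\dots,v_j$ span a subtree for every $j$, we have

$$b(e_k,v_j)\subset a_j^c\quad\text{for }1\le k\le j,\qquad b(e_k,v_j)=a_k\quad\text{for }k>j. \tag{4.2}$$

Let $G_j$ be the product of the projections $P_{b(e_k,v_j)}$, $1\le k\le j$, where larger branches act first, and let $G_0=I$. By (4.2), all factors of $G_j$ commute with $P_{a_j}$. Define

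$$\Pi_0:=I,\qquad\Pi_j:=P_{a_j}\Pi_{j-1}+P_{a_j}^\perp G_j .$$

Then

$$I-\Pi_j=P_{a_j}(I-\Pi_{j-1})+P_{a_j}^\perp(I-G_j),$$

and the two summands have orthogonal ranges. Applying (2.5) to $P_{a_j}^\perp f$, we obtain

$$\|(I-\Pi_j)f\|^2\le\|(I-\Pi_{j-1})f\|^2+\sum_{k=1}^j\|P_{b(e_k,v_j)}^\perp P_{a_j}^\perp f\|^2 .$$

Each pair of edges occurs once when we sum over $j$. Thus, $\|f-\Pi_Ef\|^2$ is bounded by the right-hand side of (4.1).

It remains to show that $\Pi_Ef\in L(U)$. With the convention $P_{a_0}^\perp=I$, the recursion gives

$$\Pi_E=\sum_{j=0}^E\big[P_{a_E}\cdots P_{a_{j+1}}G_j\big]P_{a_j}^\perp .$$

By (4.2), the bracket is a product of all projections $P_{b(e_k,v_j)}$, $1\le k\le E$. Suppose that $b(e_k,v_j)\subsetneq b(e_{k'},v_j)$. Then $e_{k'}$ lies on the path from $v_j$ to $e_k$, so that $k'\le\max\{j,k\}$. If $k\le j$, both factors belong to $G_j$. If $k>j$, then $k'<k$. In either case, the factor of the larger branch acts first. Since the factors of disjoint branches commute, the bracket equals $\prod_{a\in\mathcal B(v_j)}\mathcal P_a$. Its range is $L_{v_j}$. □

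The terms with $b\ne a^c$ cannot be omitted. For $d\ge3$, take $f=u_1^{\otimes d}$, let $P_a=0$ for $|a|=1$, and let $P_a$ project onto the span of $u_1^{\otimes|a|}$ otherwise. All terms with $b=a^c$ vanish, but $L(U)=\{0\}$.

To control all pairs, we take the projections from a single complex-valued function $g\in L^2(\Omega^d;\mathbb C)$. Fix a threshold $\mu_e>0$ for each edge. For $e=e(a)$, let $Q_a$ be the spectral projection of $g_ag_a^*$ for the interval $[0,\mu_e^2]$, and set

$$\eta_e(f):=\big\|(I+\mu_e^{-2}g_ag_a^*)^{-1/2}\,f_a\,(I+\mu_e^{-2}g_a^*g_a)^{-1/2}\big\|_{\rm HS}. \tag{4.3}$$

Transposition shows that both branches of $e$ give the same value.

**Lemma 4.2.** *If $a$ and $b$ are disjoint branches, then every $f\in L^2(\Omega^d)$ satisfies*

$$\|Q_aQ_bf\|^2\le2\eta_{e(a)}(f)^2+2\eta_{e(b)}(f)^2 .$$

*Proof.* Write $\mu=\mu_{e(a)}$. Define the operator

$$Z_a:=Q_af_a(\mu^2I+g_a^*g_a)^{-1}g_a^*$$

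on $H_a$, and let $w_a$ be the kernel of $\mu^2Q_af_a(\mu^2I+g_a^*g_a)^{-1}$. Then

$$Q_af=Z_ag+w_a,\qquad Q_aZ_a=Z_a .$$

A direct computation and the inequality $Q_a\le2(I+\mu^{-2}g_ag_a^*)^{-1}$ give

$$\|w_a\|^2+\mu^2\|Z_a\|_{\rm HS}^2=\big\|Q_af_a(I+\mu^{-2}g_a^*g_a)^{-1/2}\big\|_{\rm HS}^2\le2\eta_{e(a)}(f)^2 .$$

Since $Q_ag_a$ has operator norm at most $\mu$, we also have $\|Z_a^*g\|=\|Z_a^*Q_ag_a\|_{\rm HS}\le\mu\|Z_a\|_{\rm HS}$. Therefore,

$$\|w_a\|^2+\|Z_a^*g\|^2\le2\eta_{e(a)}(f)^2, \tag{4.4}$$

and likewise for $b$.

Now put $h=Q_aQ_bf$, $x=Q_bZ_ag$ and $y=Q_aZ_bg$, so that $h-x=Q_bw_a$ and $h-y=Q_aw_b$. As operators on $H_a$ commute with operators on $H_b$, we find

$$\langle x,y\rangle=\langle Q_aZ_ag,Q_bZ_bg\rangle=\langle Z_ag,Z_bg\rangle=\langle Z_b^*g,Z_a^*g\rangle .$$

The identity

$$\|h\|^2+\|h-x-y\|^2=\|h-x\|^2+\|h-y\|^2+2\operatorname{Re}\langle x,y\rangle$$

thus yields

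$$\|h\|^2\le\|w_a\|^2+\|w_b\|^2+\|Z_a^*g\|^2+\|Z_b^*g\|^2 .$$

The claim follows from (4.4). □

The interchange of the two commuting factors was suggested by an operator inequality for overlapping quantum systems due to Lin, Kim and Hsieh [11].

We next choose $g$. In the spirit of Flanders' matrix of maximal rank [6] and of the maximal volume principle [8], it will nearly maximize a product of determinants, one for each edge. For a Hilbert–Schmidt operator $A$, let

$$\Phi(A):=\log\det(I+A^*A)=\sum_\alpha\log\big(1+s_\alpha(A)^2\big).$$

We show in Appendix A that Hilbert–Schmidt operators $A,B$ between complex Hilbert spaces satisfy

$$\frac1{2\pi}\int_0^{2\pi}\Phi(A+\exp(\mathrm it)B)\,\mathrm dt\ge\Phi(A)+\log\big(1+\|\widetilde B\|_{\rm HS}^2\big), \tag{4.5}$$

where $\widetilde B:=(I+AA^*)^{-1/2}B(I+A^*A)^{-1/2}$.

**Lemma 4.3.** *Let $X\hookrightarrow L^2(\Omega^d)$ be $q$-smooth with constant $S$. Let $\varepsilon>0$ and $R_e\in\mathbb N$ satisfy*

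$$\tau_e(f,R_e)\le\varepsilon\|f\|_X\quad\text{for all edges }e\text{ and all }f\in X. \tag{4.6}$$

*Put $R=\max_eR_e$ and $\mu_e=\varepsilon/\sqrt{R_e}$. Then there is a function $g$ such that $\operatorname{rank}Q_a^\perp\le3R_{e(a)}$ for all branches and*

$$\sum_e\eta_e(f)^2\le2(7ES)^{2/q}R^{2\delta}\varepsilon^2\|f\|_X^2\quad\text{for all }f\in X. \tag{4.7}$$

*Proof.* For $g\in X+\mathrm iX$, let $[g]^2:=\|\operatorname{Re}g\|_X^2+\|\operatorname{Im}g\|_X^2$. Write $g_e$ for the operator $g_a$ of one fixed branch of $e$, and define

$$\Psi(g):=\sum_e\frac1{R_e}\Phi(g_e/\mu_e),\qquad J(g):=\Psi(g)-3E[g]^2 .$$

Let $[g]\le1$. Truncating the real and the imaginary part separately gives

$$\sum_{\alpha>2R_e}s_\alpha(g_e)^2\le\varepsilon^2=R_e\mu_e^2 .$$

Hence, at most $3R_e$ singular values of $g_e$ exceed $\mu_e$, which is the asserted rank bound. Moreover, for $t\ge1$, the inequality $\log(1+x)\le x$ gives

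$$\Phi(tg_e/\mu_e)-\Phi(g_e/\mu_e)\le(t^2-1)\sum_\alpha\frac{s_\alpha(g_e)^2}{\mu_e^2+s_\alpha(g_e)^2}\le3R_e(t^2-1).$$

Thus, $J(tg)\le J(g)$ if $[g]=1$ and $t\ge1$. The supremum of $J$ over $X+\mathrm iX$ therefore equals its supremum over $[g]\le1$. It is finite because $\Psi(g)\le E\|g\|^2/\varepsilon^2$. We fix $g$ with

$$[g]\le1,\qquad J(g)\ge\sup J-\frac1{7R}.$$

Let $\|f\|_X=1$ and $r:=(7ESR)^{-1/q}\le1$. For complex $z$ with $|z|=r$, inequality (2.1), applied to the real and the imaginary part, gives

$$\tfrac12\big([g+zf]^2+[g-zf]^2\big)\le[g]^2+2Sr^q .$$

By the choice of $g$, it follows that

$$\tfrac12\big(\Psi(g+zf)+\Psi(g-zf)\big)-\Psi(g)\le6ESr^q+\frac1{7R}=\frac1R .$$

We average over the circle $|z|=r$ and use (4.5) with $A=g_e/\mu_e$ and $B=rf_e/\mu_e$. With $x_e:=r^2\eta_e(f)^2/\varepsilon^2$, this gives

$$\frac1R\ge\sum_e\frac{\log(1+R_ex_e)}{R_e}\ge\sum_e\frac{\log(1+Rx_e)}{R}\ge\frac1R\log\Big(1+R\sum_ex_e\Big).$$

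The second inequality holds since $t\mapsto t^{-1}\log(1+tx)$ is nonincreasing. We conclude that $R\sum_ex_e\le\exp(1)-1\le2$, which is (4.7). □

The three lemmas combine to our main estimate.

**Theorem 4.4.** *Let $X\hookrightarrow L^2(\Omega^d)$ be $q$-smooth with constant $S$, assume (4.6), and put $R=\max_eR_e$. Then there is a nested family $U$ with $\dim U_a\le6R_{e(a)}$ such that*

$$\operatorname{dist}(f,L(U))\le C_d\,R^{1/q-1/2}\varepsilon\|f\|_X\quad\text{for all }f\in X,\qquad C_d:=3\sqrt d\,(14Sd)^{1/q}.$$

*Every element of $L(U)$ has $e$-rank at most $12R_e$ for all $e$. If $X$ is a Hilbert space, the error is at most $12d\varepsilon\|f\|_X$.*

*Proof.* Take $g$ from Lemma 4.3. Let $P_a$ be the real orthogonal projection onto the span of the real and imaginary parts of the functions in $\operatorname{ran}Q_a^\perp$. Its rank is at most $6R_{e(a)}$, and its complex-linear extension satisfies $P_a^\perp=P_a^\perp Q_a$. Hence, $\|P_a^\perp P_b^\perp f\|\le\|Q_aQ_bf\|$ for disjoint branches.

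Define $U$ by (3.1). Each edge forms a pair with $E-1$ other edges and with itself. Lemmas 4.1 and 4.2 thus give

$$\operatorname{dist}(f,L(U))^2\le2(E+1)\sum_e\eta_e(f)^2 .$$

We insert (4.7) and $E+1\le2d$. The rank bound is Lemma 3.1, and the last statement follows from $3\sqrt{14}<12$. □

This characterizes the Hilbert spaces on which a rank estimate like the one of [7] holds.

**Corollary 4.5.** *A Hilbert space $X\hookrightarrow L^2(\Omega^d)$ has the rank rate $\gamma$ if and only if there are nested families $U^{(j)}$, $j\ge0$, with $U_a^{(j)}\subset U_a^{(j+1)}$, $\dim U_a^{(j)}\le12\cdot2^j$, and*

$$\operatorname{dist}(f,L(U^{(j)}))\lesssim2^{-j\gamma}\|f\|_X\quad\text{for all }f\in X .$$

*Proof.* The condition is sufficient by Lemma 3.1. Conversely, apply Theorem 4.4 with the ranks $1,2,\dots,2^j$ and add the resulting spaces branch by branch. A sum of nested families is nested. □

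*Remark 4.6.* The factor $12d$ cannot be replaced by less than $\sqrt{d/2}$. On the balanced tree, let

$$\xi_j:=M^{-1/2}\sum_{k=2}^{M+1}u_k(x_{2j-1})u_k(x_{2j})\prod_{i\ne2j-1,2j}u_1(x_i),\qquad j=1,\dots,d/2 .$$

Let $X$ be spanned by $f=\varepsilon\sum_j\xi_j$, with $\|f\|_X=1$. Then (4.6) holds with $R_e=2$. Every $h$ with ranks at most $24$ satisfies $|\langle\xi_j,h\rangle|\le\sqrt{24/M}\,\|h\|$. Hence, the distance from $f$ to these functions tends to $\|f\|=\sqrt{d/2}\,\varepsilon$ as $M\to\infty$.

## 5. Cost complexity

5.1. **Discretization of the leaves.** The space $L(U)$ is infinite-dimensional only because of the leaves. We discretize them by means of isotropic smoothness, as is done in [7, Section 5.3].

**Proposition 5.1.** *In addition to the assumptions of Theorem 4.4, let $\|f\|_{H^p(\Omega^d)}\le K\|f\|_X$ on $X$. Then, for every $M\in\mathbb N$,*

$$N\big(X,\,C_dR^\delta\varepsilon+cK\sqrt d\,M^{-p/n}\big)\le\sum_{v\text{ inner}}\ \prod_{a\in\mathcal B(v)}D_a+M\sum_{i=1}^dD_{\{i\}^c}, \tag{5.1}$$

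*where $D_a:=\min\{6R_{e(a)},M^{|a|}\}$.*

*Proof.* Take $V=\pi_M^{\otimes d}L(U)$. Since $\dim\pi_M^{\otimes|a|}U_a\le D_a$, the dimension of $V$ is bounded as stated. Moreover,

$$\operatorname{dist}(f,V)\le\|f-\pi_M^{\otimes d}f\|+\operatorname{dist}(f,L(U)),$$

and we apply (2.3) and Theorem 4.4. □

The right-hand side of (5.1) is at most $216$ times the storage which [7] counts for the core tensors and the basis sets of a single function, with $M$ degrees of freedom on $\Omega$.

5.2. **Linear cost for a given rank rate.** For $\gamma>0$, put $\beta:=\gamma-\delta$ and

$$\theta_a:=\begin{cases}\min\{1/\beta,\ n|a|/p\},&\beta>0,\\ n|a|/p,&\beta\le0.\end{cases}$$

For an inner vertex $v$ and a leaf $i$, we set

$$\omega_v:=\sum_{a\in\mathcal B(v)}\theta_a,\qquad\omega_i:=\frac np+\theta_{\{i\}^c},$$

and we let $\omega$ be the maximum over all vertices. Then

$$\omega=\frac{nd}p\quad\text{if }\beta\le0,\qquad\omega\le\omega_*:=\max\Big\{\frac3\beta,\ \frac1\beta+\frac np\Big\}\quad\text{if }\beta>0. \tag{5.2}$$

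For $d\ge4$, the balanced tree has a vertex with branches of sizes $d/4$, $d/4$ and $d/2$. There, $\omega=\omega_*$ holds if $\beta>0$ and $d\ge4p/(n\beta)$.

**Theorem 5.2.** *If $X\hookrightarrow H^p(\Omega^d)$ is $q$-smooth and has the rank rate $\gamma$, then $N(X,\varepsilon)\lesssim\varepsilon^{-\omega}$ for $0<\varepsilon\le1$.*

*Proof.* Choose $M\sim\varepsilon^{-n/p}$ such that $cK\sqrt d\,M^{-p/n}\le\varepsilon/2$. If $\beta\le0$, the range of $\pi_M^{\otimes d}$ has the required dimension. If $\beta>0$, apply Proposition 5.1 with equal ranks $R$ and truncation error of order $R^{-\gamma}$. The first error term in (5.1) is then of order $R^{-\beta}$, so it is at most $\varepsilon/2$ for a suitable $R\sim\varepsilon^{-1/\beta}$. The claim follows from $D_a\lesssim\varepsilon^{-\theta_a}$. □

The proof also controls the dependence on $d$, since (5.1) is at most $216dR^3+6dMR$. Let $q$ and $\gamma>\delta$ be fixed. If $S$, $K$ and the constant in (2.4) grow polynomially in $d$, then $N(X,\varepsilon)$ is at most $\varepsilon^{-\omega_*}$ times a polynomial in $d$.

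5.3. **Extremal smoothness classes.** We now show that the exponent $\omega$ is attained.

**Theorem 5.3.** *For every tree as in Section 2.1, every $0<q\le2$ and every $\gamma>0$, there is a $q$-smooth space $X\hookrightarrow H^p(\Omega^d)$ with the rank rate $\gamma$ and*

$$N(X,\varepsilon)\sim\varepsilon^{-\omega},\qquad0<\varepsilon\le1/2 .$$

*It is a Banach space if $q\ge1$ and a Hilbert space if $q=2$.*

*Proof.* Fix a vertex $v$ with $\omega_v=\omega$. For $i\in a\in\mathcal B(v)$, put $t_i:=\theta_a/|a|$. If $v$ is the leaf $i$, put $t_i:=n/p$. Then $0<t_i\le n/p$ and $\sum_it_i=\omega$. Define $X$ by

$$\|f\|_X:=\Big(\sum_{\boldsymbol k}w(\boldsymbol k)^q|c_{\boldsymbol k}|^q\Big)^{1/q},\qquad w(\boldsymbol k):=\max_ik_i^{1/t_i}.$$

This space is $q$-smooth by Section 2.2. It embeds into $H^p(\Omega^d)$ by (2.2), because $\ell^q\subset\ell^2$. For $W\ge1$, consider the box

$$\Lambda(W):=\{\boldsymbol k:w(\boldsymbol k)\le W\}=\prod_{i=1}^d\{1,\dots,\lfloor W^{t_i}\rfloor\},\qquad\#\Lambda(W)\ge2^{-d}W^\omega .$$

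We first verify the rank rate. Let $\|f\|_X\le1$. We use Stechkin's inequality: removing the $R$ largest entries of a sequence leaves an $\ell^2$-norm of at most $R^{-\delta}$ times its $\ell^q$-norm. If $\beta\le0$, this gives $\tau_e(f,R)\le R^{-\delta}\le R^{-\gamma}$.

Now let $\beta>0$. The branch $b=b(e,v)$ lies in some $a\in\mathcal B(v)$. Hence, the part of $f$ with indices in $\Lambda(R^\beta)$ has $e$-rank at most

$$\prod_{i\in b}R^{\beta t_i}\le R^{\beta\theta_a}\le R .$$

The other coefficients have $\ell^q$-norm at most $R^{-\beta}$. Keeping the $R$ largest of them as well yields $\tau_e(f,2R)\le R^{-\beta-\delta}=R^{-\gamma}$, which implies (2.4).

For the lower bound on $N(X,\varepsilon)$, take $W=1/(2\varepsilon)$, and let $V$ be a space with $\dim V\le\#\Lambda(W)/2$. Bessel's inequality gives

$$\sum_{\boldsymbol k\in\Lambda(W)}\operatorname{dist}(u_{\boldsymbol k},V)^2\ge\#\Lambda(W)-\dim V\ge\tfrac12\#\Lambda(W).$$

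Thus, some $\boldsymbol k\in\Lambda(W)$ satisfies

$$\operatorname{dist}(u_{\boldsymbol k},V)\ge2^{-1/2}>\varepsilon W\ge\varepsilon\|u_{\boldsymbol k}\|_X .$$

It follows that $N(X,\varepsilon)>\#\Lambda(W)/2\gtrsim\varepsilon^{-\omega}$. The upper bound is Theorem 5.2. □

In particular, the exponent $1/q-1/2$ in Theorem 4.4 cannot be lowered on any tree. For $\beta\ge2p/n$, we have $\omega=n/p+1/\beta$, and a smaller exponent would improve Theorem 5.2 beyond Theorem 5.3.

5.4. **Limits of the rank estimates.** The two theorems answer the question from the introduction.

**Corollary 5.4.** *Let $X\hookrightarrow H^p(\Omega^d)$ be $q$-smooth. Assume that $N(X,\varepsilon)\gtrsim\varepsilon^{-\kappa}$ along a sequence $\varepsilon\to0$, where $\kappa\ge3n/(2p)$. Then every rank rate of $X$ satisfies*

$$\gamma\le\frac1q-\frac12+\frac3\kappa .$$

*On the balanced tree with $d\ge\max\{4,\,4p\kappa/(3n)\}$, equality holds for a suitable such space.*

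*Proof.* We may assume $\beta>0$. Theorem 5.2 and (5.2) give $\kappa\le3/\beta$ or $\kappa\le1/\beta+n/p$. Since $n/p\le2\kappa/3$, both cases imply $\beta\le3/\kappa$. For equality, apply Theorem 5.3 with $\beta=3/\kappa$, for which $\omega=\omega_*=\kappa$. □

The rate $2p/n$ of [7] corresponds to ranks $R\sim\varepsilon^{-n/(2p)}$. (Section 5.2 of [7] prints the exponent $2n/p$, but its estimate (2.9) gives $n/(2p)$.) By Proposition 5.1, every Hilbert space $X\hookrightarrow H^p(\Omega^d)$ on which this rate holds up to logarithms admits linear approximation at cost $\varepsilon^{-3n/(2p)}$ up to logarithms. By Theorem 5.3, there are Hilbert spaces with this rate which require this cost.

For normed spaces embedded in $H^p(\Omega^d)$, the threshold is $\gamma=1/2$. Above it, the linear cost exponent is at most $\omega_*$, independently of $d$. At the threshold, it can be $nd/p$, as for the whole space $H^p(\Omega^d)$.

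5.5. **Trees adapted to the function.** For normed spaces, the inequality of Corollary 5.4 remains true if the tree may depend on $f$ and $R$. Let $\nu$ be the number of trees on $d$ leaves. Suppose that every $f$ in the unit ball is *covered* by some tree, meaning that $\tau_e(f,R)\le\varepsilon$ on all edges of that tree. We claim that one tree satisfies $\tau_e(f,2R)\le2\nu^2\varepsilon$ on the whole ball.

Otherwise, choose for each tree $T$ a function $f_T$ in the ball which violates this bound. The functions

$$\nu^{-2}\sum_Tj_Tf_T,\qquad(j_T)\in\{0,\dots,\nu\}^\nu,$$

lie in the ball. Two of them whose indices differ only in $j_T$ cannot both be covered by $T$, as their difference shows. Each tree therefore covers a fraction of at most $1/(\nu+1)$ of the indices, which is a contradiction.

Since Proposition 5.1 applies to each rank separately and $\omega_*$ does not depend on the tree, we again obtain $N(X,\varepsilon)\lesssim\varepsilon^{-\omega_*}$ for $\beta>0$.

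## 6. Conclusion

We have determined how far the smoothness assumption of [7] can be weakened, measured by the cost of linear approximation. On a Hilbert space, every rank rate is attained by linear spaces of hierarchical tensors that do not depend on the function. On $q$-smooth spaces embedded in $H^p(\Omega^d)$, a dimension-independent rank rate $\gamma$ can coexist with the curse of dimension for linear methods exactly if $\gamma\le1/q-1/2$.

These statements concern the worst-case $L^2$-error on a ball, with the original variables as leaves and the ranks as the measure of complexity. They do not cover tensorized variables, sparse core tensors, or nonlinear model classes such as the compositions in [2]. The construction of the reference function is not an efficient algorithm. Finally, we do not know whether the factor $12d$ in the Hilbert case can be reduced to the order $\sqrt d$ of Remark 4.6.

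## Appendix A. A determinant inequality

We prove (4.5). As in [14], subharmonicity takes the place of convexity. Both sides are continuous in the Hilbert–Schmidt norm, so it suffices to consider matrices.

Put $F=(I+A^*A)^{-1/2}$ and $D=FA^*BF$. Since $I-AF^2A^*=(I+AA^*)^{-1}$, we have

$$FB^*BF-D^*D=\widetilde B^*\widetilde B .$$

For $|z|=1$, it follows that

$$F\big(I+(A+zB)^*(A+zB)\big)F=(I+zD)^*(I+zD)+\widetilde B^*\widetilde B=Y(z)^*Y(z),$$

where

$$Y(z):=\begin{pmatrix}I+zD\\ \widetilde B\end{pmatrix}.$$

Hence, $\Phi(A+zB)-\Phi(A)=\log\det\big(Y(z)^*Y(z)\big)$ on the unit circle.

By the Cauchy–Binet formula, this determinant is a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic on $\mathbb C$. The mean over the circle is at least the value at $z=0$, which is

$$\log\det(I+\widetilde B^*\widetilde B)\ge\log\big(1+\|\widetilde B\|_{\rm HS}^2\big).$$

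This proves (4.5).

## References

1. Mazen Ali and Anthony Nouy, *Approximation with tensor networks. Part III: Multivariate approximation*, arXiv:2101.11932 (2021).
2. Markus Bachmayr, Anthony Nouy, and Reinhold Schneider, *Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions*, Pure Appl. Funct. Anal. **8** (2023), 405–428.
3. Andrew R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory **39** (1993), 930–945.
4. Ronald A. DeVore, Ralph Howard, and Charles Micchelli, *Optimal nonlinear approximation*, Manuscripta Math. **63** (1989), 469–478.
5. David E. Edmunds and W. Desmond Evans, *Spectral Theory and Differential Operators*, Oxford University Press, Oxford, 1987.
6. Harley Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. **37** (1962), 10–16.
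7. Emily Gajendran, Helmut Harbrecht, and Remo von Rickenbach, *Hierarchical tensor approximation of high-dimensional functions of isotropic and anisotropic Sobolev smoothness*, Preprint 2024-02, Fachbereich Mathematik, Universität Basel, 2024.
8. Sergei A. Goreinov and Eugene E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. **280** (2001), 47–51.
9. Lars Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. **31** (2010), 2029–2054.
10. Michael Griebel, Helmut Harbrecht, and Reinhold Schneider, *Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness*, Math. Comp. **92** (2023), 1729–1746.
11. Ting-Chun Lin, Isaac H. Kim, and Min-Hsiu Hsieh, *A new operator extension of strong subadditivity of quantum entropy*, Lett. Math. Phys. **113** (2023).
12. Christian Lubich, Ivan V. Oseledets, and Bart Vandereycken, *Time integration of tensor trains*, SIAM J. Numer. Anal. **53** (2015), 917–941.
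13. Françoise Lust-Piquard and Quanhua Xu, *The little Grothendieck theorem and Khintchine inequalities for symmetric spaces of measurable operators*, J. Funct. Anal. **244** (2007), 488–503.
14. Gilles Pisier and Éric Ricard, *The non-commutative Khintchine inequalities for $0<p<1$*, J. Inst. Math. Jussieu **16** (2017), 1103–1123.
15. Reinhold Schneider and André Uschmajew, *Approximation rates for the hierarchical tensor format in periodic Sobolev spaces*, J. Complexity **30** (2014), 56–71.
16. Jonathan W. Siegel and Jinchao Xu, *Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks*, arXiv:2101.12365 (2021).
17. André Uschmajew and Bart Vandereycken, *The geometry of algorithms using hierarchical tensors*, Linear Algebra Appl. **439** (2013), 133–166.
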